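# THE BREAKDOWN POINT OF ℓ₁-REGRESSION IN EFFICIENT DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robust unweighted ℓ₁-regression can be in a planned experiment of prescribed D-efficiency $\lambda$. The model is first-order, with an intercept and $p$ parameters, the design region is a convex body, and only the dependent variable is contaminated. For fixed $\lambda$ with $2^{-L}<\lambda<2^{1-L}$, every region has such a design with $O(p)$ runs and breakdown point of order at least $p^{-1/L}$. On the simplex and the cross-polytope this order is optimal. If $\lambda$ tends to zero more slowly than any power of $p$, the best breakdown point $\alpha$ on these two regions satisfies $\log_2(1/\alpha)\log_2(1/\lambda)\sim\log_2p$. If $\lambda=p^{-\theta}$ with $0<\theta<1/2$, the best breakdown point on the cross-polytope converges to a constant determined by the symmetric stable law of index $1/(1-\theta)$, and no centrally symmetric region is asymptotically worse. Finally, we show that weighting the observations removes the dependence on $p$.

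**Key words.** ℓ₁-regression, breakdown point, robust designs, D-efficiency, mixture experiments, stable laws

**AMS subject classifications.** 62F35, 62K05, 60E07, 90C05

## 1. Introduction.

An experimenter who controls the design matrix $\mathbf X$ wants precise estimates when the data are clean and protection when some responses are wrong. For ℓ₁-regression, protection is measured by the finite sample breakdown point $\alpha(\mathbf X)=\alpha(\ell_1,\mathbf y|\mathbf X)$. With planned experiments in view, Giloni and Padberg [7] expressed it through the $s$-stability of $\mathbf X$ and computed it by mixed-integer programming. Their method assesses a design that has already been chosen. Here we study the choice itself: how large can $\alpha(\mathbf X)$ be among the designs of given efficiency in a given region?

We treat first-order models on convex bodies and obtain bounds that match on the least favorable regions.

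- At constant efficiency the answer on the simplex and the cross-polytope is a staircase (Theorem 1). The best breakdown point has order $p^{-1}$ for efficiency in $(\frac12,1)$, order $p^{-1/2}$ in $(\frac14,\frac12)$, order $p^{-1/3}$ in $(\frac18,\frac14)$, and so on. Every convex body admits at least these orders.
- When the efficiency tends to zero slowly, the steps merge into a product law for the two logarithms (Theorem 2).
- On these two regions a constant breakdown point costs a power of $p$ in efficiency. For the cross-polytope, which is least favorable among centrally symmetric regions, stable laws give the exact limiting trade-off at efficiencies $p^{-\theta}$, $0<\theta<\frac12$ (Theorem 3).

All designs in these theorems arise by adding convex combinations of the runs of an efficient design.

### 1.1. Designs and their efficiency.

Let $K\subset\mathbb R^d$ be a convex body and $p=d+1$. A *design in $K$* is an $n\times p$ matrix $\mathbf X$ of rank $p$ with rows $\mathbf x^i=(1,\mathbf z^i)$, $\mathbf z^i\in K$. Its information matrix is $M(\mathbf X)=\mathbf X^T\mathbf X/n$. Under the usual assumptions on independent, identically distributed errors, the asymptotic covariance of ℓ₁-regression is proportional to $M(\mathbf X)^{-1}/n$.

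Let $M^*$ maximize the determinant over the convex hull of the matrices $(1,\mathbf z)^T(1,\mathbf z)$, $\mathbf z\in K$. We set
$$\operatorname{eff}(\mathbf X)=\Big(\frac{\det M(\mathbf X)}{\det M^*}\Big)^{1/p},\qquad A(K,\lambda)=\sup\{\alpha(\mathbf X):\operatorname{eff}(\mathbf X)\ge\lambda\}.$$
The supremum ranges over designs in $K$ with any number of runs. Our constructions give the stronger property $M(\mathbf X)\succeq\lambda M^*$ in the semidefinite order. In them, $M^*$ may be replaced by the information matrix of any other design, so they serve other optimality criteria as well.

Two regions play a special role:
$$\Delta_d=\Big\{\mathbf z\ge\mathbf 0:\sum_jz_j\le1\Big\},\qquad O_d=\Big\{\mathbf z:\sum_j|z_j|\le1\Big\}.$$
The simplex $\Delta_d$ is the region of a mixture experiment with $p$ components [20], and $O_d$ is the cross-polytope.

## 2. The breakdown point of efficient designs.

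### 2.1. Breakdown point.

The breakdown point is the smallest fraction of the responses whose replacement can make an ℓ₁-estimate arbitrarily large. By [14] and [7, Theorem 3 and section 2.3], $\alpha(\mathbf X)=(s+1)/n$, where $s$ is the largest integer such that
$$\sum_{i\notin S}|\mathbf x^i\xi|-\sum_{i\in S}|\mathbf x^i\xi|>0\quad\text{for all }\xi\ne\mathbf 0\text{ and all }|S|\le s.\tag{1}$$

For a random variable $Y$ let $\|Y\|_r=(E|Y|^r)^{1/r}$. For $0<a\le1$ define
$$T_a(Y)=\max_{P(F)\le a}E|Y|1_F=\min_{t\ge0}\{at+E(|Y|-t)_+\},\qquad D_a(Y)=\|Y\|_1-2T_a(Y).$$
The events $F$ may use auxiliary randomization, and the equality of the two expressions is seen by taking $t$ to be an upper $a$-quantile of $|Y|$. The functional $T_a$ is a seminorm. For $W\ge0$ independent of $Y$,
$$T_a(Y)\le\|Y\|_1,\qquad T_a(Y)\le\sqrt a\,\|Y\|_2,\qquad T_a(WY)\ge EW\cdot T_a(Y).\tag{2}$$
Moreover,
$$D_a(Y)=\max_{0\le t\le\|Y\|_1/a}\{Eg_t(Y)-2at\},\qquad g_t(y)=|y|-2(|y|-t)_+.\tag{3}$$
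The function $g_t$ is 1-Lipschitz, vanishes at $0$, and is nondecreasing in $t$.

Let $\mathbf x$ be a uniformly chosen row of $\mathbf X$. If $|S|\le an$, the left side of (1) is at least $nD_a(\mathbf x\xi)$. When $an$ is an integer, equality holds for the worst $S$. In particular,
$$D_a(\mathbf x\xi)\ge0\quad\text{for all }\xi,\text{ if }0<a\le\alpha(\mathbf X)-1/n.\tag{4}$$
Our upper bounds use only the weak inequality (4). Theorems 1–3 therefore remain true if $s$ is replaced by the $q$-strength of [7], which corresponds to (1) with "$\ge$".

*Example* 1. Run each vertex of $\Delta_d$ exactly $j$ times. Then $\det M(\mathbf X)=p^{-p}$. This is optimal, since in barycentric coordinates every information matrix has trace at most 1. By (1), however, $\alpha(\mathbf X)=\lceil j/2\rceil/(jp)\le1/p$, no matter how large $j$ is. □

### 2.2. Blends.

We begin with an efficient design that has few runs.

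**LEMMA 1.** *For $0<\delta<1$ there is a constant $C_\delta$ such that, for every $K$ and every $N\ge C_\delta p$, some design $\mathbf U$ in $K$ with $N$ rows satisfies $M(\mathbf U)\succeq(1-\delta)M^*$.*

*Proof.* Batson, Spielman, and Srivastava [3] proved the following. If a positive definite $p\times p$ matrix $M$ is a finite sum of positive semidefinite matrices of rank one and $H>1$ is an integer, then some nonnegative combination of at most $Hp$ of the summands lies between $M$ and $\omega M$, where $\omega=(\sqrt H+1)^2/(\sqrt H-1)^2$.

Thus there are at most $Hp$ admissible rows $\mathbf u^i$ and numbers $c_i>0$ with $M^*\preceq\sum c_i(\mathbf u^i)^T\mathbf u^i\preceq\omega M^*$. The intercept entry gives $\sum c_i\le\omega$. Take $\lceil(N-Hp)c_i/\omega\rceil$ copies of $\mathbf u^i$ and complete to $N$ rows arbitrarily. Then $M(\mathbf U)\succeq(1-Hp/N)\omega^{-1}M^*$. Choose first $H$ and then $C_\delta$ large. □

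Fix a design $\mathbf U$ with rows $\mathbf u^1,\dots,\mathbf u^N$, and put
$$m(\xi)=\frac1N\sum_l|\mathbf u^l\xi|.$$
A *blend* of $\mathbf U$ is a random row $\mathbf x=\sum_lw_l\mathbf u^l$, where $\mathbf w$ is a random probability vector with $Ew_l=1/N$ for all $l$. By convexity its values are admissible runs, and $\|\mathbf x\xi\|_1\le m(\xi)$.

The *$h$-blend* is the average of $h$ independent, uniformly chosen rows of $\mathbf U$. Given $\xi$, we write $Y_h$ for its product with $\xi$. For any random variable $Y$ we put $\widetilde Y=Y-Y'$, where $Y'$ is an independent copy.

**LEMMA 2.** (i) *If $\overline Y$ is the average of $k$ independent copies of an integrable $Y$, then $T_a(Y)\le\|\overline Y\|_1+ak\|Y\|_1$.*

(ii) *If $a\le\frac12$, then $2T_a(Y)\le T_{2a}(\widetilde Y)+2a\|Y\|_1$.*

(iii) *If $h\ge N$, then $\|\widetilde Y_h\|_2\le3\|\widetilde Y_h\|_1$.*

*Proof.* Let $F$ attain the maximum that defines $T_a(Y)$, and let $(V_i,F_i)$ be independent copies of $(Y,F)$. Pointwise,
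$$\Big|\sum_{i=1}^kV_i\Big|\ge\sum_{i=1}^k1_{F_i}\Big(|V_i|-\sum_{l\ne i}|V_l|\Big).$$
If exactly one $F_i$ occurs, this is the triangle inequality. Otherwise the right side is nonpositive. Taking expectations gives (i). Likewise (ii) follows from
$$|V_1-V_2|1_{F_1\cup F_2}\ge1_{F_1}(|V_1|-|V_2|)+1_{F_2}(|V_2|-|V_1|).$$

For (iii), let $v$ be the variance of $Y_1$. Since $Y_1$ has $N$ equally likely outcomes, its fourth central moment is at most $Nv^2$. Hence $E\widetilde Y_1^4\le(2N+6)v^2\le2N(E\widetilde Y_1^2)^2$, and
$$E\widetilde Y_h^4\le(2N/h+3)(E\widetilde Y_h^2)^2\le5(E\widetilde Y_h^2)^2.$$
Now use Hölder's inequality in the form $\|V\|_2^3\le\|V\|_1\|V\|_4^2$. □

Part (i) says that mass concentrated on a rare event survives averaging. The next two lemmas turn blends into finite designs. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs.

**LEMMA 3.** *Let $\mathbf w^1,\dots,\mathbf w^n$ be independent copies of the coefficient vector of a blend $\mathbf x$, and put*
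$$R=\frac Nn\,E\max_l\Big|\sum_i\varepsilon_iw^i_l\Big|.$$
*If $R\le1$, then for each $a$ there are $n$ values of $\mathbf x$ such that a uniform choice $\hat{\mathbf x}$ among them satisfies*
$$D_a(\hat{\mathbf x}\xi)\ge D_a(\mathbf x\xi)-10\sqrt R\,m(\xi)\quad\text{for all }\xi.$$
*For every blend, $R\le N\sqrt{2\log(2N)/n}$. For the $h$-blend with $\log(2N)\le h\le N\le n$, we have $R\le6\sqrt{\log(2N)/h}$.*

*Proof.* By homogeneity it suffices to consider $m(\xi)=1$. Let $H=\lceil R^{-1/2}\rceil$. Rounding $t$ upward in (3) to one of the values $j/(aH)$, $1\le j\le H$, loses at most $2/H$.

Let $\mathbf x^1,\dots,\mathbf x^n$ be the sampled rows. Symmetrization and the contraction principle for 1-Lipschitz functions vanishing at zero [13, Theorem 4.12] each cost a factor 2. Hence, for fixed $t$,
$$E\sup_{m(\xi)=1}\Big|\frac1n\sum_ig_t(\mathbf x^i\xi)-Eg_t(\mathbf x\xi)\Big|\le4E\sup_{m(\xi)=1}\Big|\frac1n\sum_i\varepsilon_i\mathbf x^i\xi\Big|\le4R.$$
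For some sample, all $H$ suprema on the left are therefore at most $4RH$. The total loss is at most $2/H+4RH\le10\sqrt R$.

The first bound on $R$ is the usual maximal inequality for sums of random signs, since $0\le w_l\le1$. For the $h$-blend, $hw_l$ is binomial with parameters $h$ and $1/N$, so $Ee^{hw_l}\le e^{(e-1)h/N}\le1+5h/N$. For $0<u\le1$ we have $\cosh(uy)-1\le u^2(\cosh y-1)$. Thus $E\exp(uh\varepsilon_1w_l)\le\exp(5u^2h/N)$, and the exponential moment bound for a maximum gives
$$R\le\frac{N\log(2N)}{uhn}+5u.$$
Take $u=\sqrt{\log(2N)/h}$. □

**LEMMA 4.** *Suppose that a blend of $\mathbf U$ satisfies $D_a(\mathbf x\xi)\ge\kappa m(\xi)$ for all $\xi$, where $0<\kappa\le1$. Then there is a design $\mathbf X$ in $K$, with a number of runs polynomial in $N/\kappa$, such that*
$$\alpha(\mathbf X)>a(1-\kappa/4),\qquad M(\mathbf X)\succeq(\kappa/6)M(\mathbf U).$$

*Proof.* Let $H=\lceil4/\kappa\rceil$. By Lemma 3 we can choose $n_1$ values of the blend with $D_a(\hat{\mathbf x}\xi)\ge\kappa m(\xi)/2$, where $n_1$ is a polynomially bounded multiple of $HN$. Add $n_1/(HN)$ copies of $\mathbf U$. For $|S|\le an_1$ and $\xi\neq\mathbf 0$, the left side of (1) is at least $n_1(\kappa/2-1/H)m(\xi)>0$. The copies of $\mathbf U$ form the fraction $1/(H+1)\in[\kappa/6,\kappa/4]$ of all runs. Both assertions follow. □

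### 2.3. Efficient designs in the cross-polytope.

In this subsection $\Delta_d\subseteq K\subseteq O_d$. Let $(1,z_1,\dots,z_d)$ be a uniformly chosen row of a design $\mathbf X$ in $K$. For a constant $B\ge2$ put
$$J=\{j:\|z_j\|_1\le B/d\},\qquad\sigma=\sum_{j\in J}Ez_j^2.$$
Since $\sum_j|z_j|\le1$,
$$\sigma\le E\max_{j\in J}|z_j|\le1.\tag{5}$$
We show that efficiency forces $\sigma$ to be large and robustness forces it to be small.

**LEMMA 5.** *Let $\operatorname{eff}(\mathbf X)\ge\lambda\ge1/p$ and $\mathcal H(u)=-u\log u-(1-u)\log(1-u)$. Then, uniformly as $d\to\infty$,*
$$\sigma^{1-1/B}\ge(1-o(1))\,\lambda\,e^{-\mathcal H(1/B)}.$$
*In particular, $\sigma\ge(\lambda/3)^{B/(B-1)}$ for large $d$.*

*Proof.* Write $|J|=(1-u)d$. Then $u\le1/B$, because $\sum_j\|z_j\|_1\le1$. Hadamard's inequality gives $\det M(\mathbf X)\le\prod_jEz_j^2$. Applying the inequality of arithmetic and geometric means on $J$ and on its complement, we get
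$$d\,(\det M(\mathbf X))^{1/d}\le\sigma^{1-u}e^{\mathcal H(u)}\le\sigma^{1-1/B}e^{\mathcal H(1/B)}.$$
By Example 1, $\det M^*\ge p^{-p}$. The left side is thus at least $d(\lambda/p)^{1+1/d}=(1-o(1))\lambda$. Finally, $e^{\mathcal H}\le2$. □

**PROPOSITION 1.** *Suppose that $0<a\le\alpha(\mathbf X)-1/n$. Let $k,L$ be positive integers with $k^L\ge d$, and put $Q=Bk^L/d$ and $\zeta=(2ak)^{-1/2}$. Then*
$$\sigma\le2^{-L}+2Q\zeta\qquad\text{and}\qquad\sigma\le Q\big(\tfrac12+\zeta\big)^L.$$

*Proof.* Let $f$ be a linear combination of the $z_j$. By (4), some $t\ge0$ satisfies $at+E(|f|-t)_+\le\frac12\|f\|_1$. Clipping $f$ at $\pm t$ gives a decomposition $f=f'+f''$ with
$$\|f'\|_1\le\tfrac12\|f\|_1,\qquad\|f''\|_2^2\le t\|f\|_1\le\|f\|_1^2/(2a).$$
For $k$ such combinations, $\|\sum\varepsilon_if_i\|_1\le\sum\|f_i'\|_1+\|\sum\varepsilon_if_i''\|_2$. Here the norms refer to the random row, with the signs held fixed. Orthogonality of the signs yields
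$$\Big(E_\varepsilon\Big\|\sum_i\varepsilon_if_i\Big\|_1^2\Big)^{1/2}\le\frac12\sum_i\|f_i\|_1+\Big(\frac1{2a}\sum_i\|f_i\|_1^2\Big)^{1/2}.$$

For a set $G$ of columns let $\psi(G)=(E_\varepsilon\|\sum_{j\in G}\varepsilon_jz_j\|_1^2)^{1/2}$. Suppose that $G$ is the disjoint union of $G_1,\dots,G_k$. Multiplying the sum over each $G_i$ by a fresh random sign does not change the joint law. Apply the last inequality conditionally on the old signs, and then use Minkowski's inequality. This gives
$$\psi(G)\le\frac12\sum_i\psi(G_i)+\Big(\frac1{2a}\sum_i\psi(G_i)^2\Big)^{1/2}.\tag{6}$$

Pad $J$ with zero columns to size $k^L$, and place the columns at the leaves of a complete $k$-ary tree. Identify each node with the set of leaves below it. By Jensen's inequality, $E_\varepsilon|\sum_J\varepsilon_jz_j|\ge\max_J|z_j|$. Hence (5) gives $\psi\ge\sigma$ at the root.

At the leaves $\psi\le B/d$. By (6), the maximum of $\psi$ grows by a factor of at most $k(\frac12+\zeta)$ per level. This proves the second bound.

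For the first, let $\Psi_l$ be the sum of $\psi$ over the $k^{L-l}$ nodes of height $l$. Then $\Psi_0\le1$. Using $\psi(G_i)\le k^{l-1}B/d$ in the last term of (6), we obtain $\Psi_l\le\frac12\Psi_{l-1}+Q\zeta$. Thus $\Psi_L\le2^{-L}+2Q\zeta$. □

### 2.4. Constant efficiency.

**THEOREM 1.** *Let $L\ge1$ be an integer and $2^{-L}<\lambda<2^{1-L}$. There are constants $c,C>0$, depending only on $\lambda$, such that the following hold for all $d$.*

(i) *Every convex body $K\subset\mathbb R^d$ has a design with at most $Cp$ runs, $M(\mathbf X)\succeq\lambda M^*$, and $\alpha(\mathbf X)\ge cp^{-1/L}$.*

(ii) *If $\Delta_d\subseteq K\subseteq O_d$, then $A(K,\lambda)\le Cp^{-1/L}$.*

*Proof.* (i) Choose $0<\delta<\frac12$ with $(1-\delta)2^{1-L}/(1+2\delta)\ge\lambda$, and put $\eta=\delta2^{-L-2}$. Let $k$ be the least integer with $k\ge k_0$ and $k^L\ge C_\delta p$, where $k_0$ is a sufficiently large constant depending on $\lambda$. Take $\mathbf U$ from Lemma 1 with $N=k^L=O(p)$, and set $a=\eta^2/(2k)$.

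Fix $\xi\ne\mathbf 0$. Put $m_j=\|Y_{k^j}\|_1$ for $0\le j<L$, and *define* $m_L=0$. Thus $m_j\le m_0=m(\xi)$. We claim that
$$T_a(Y_{k^j})\le m_{j+1}+\eta m_0\qquad(0\le j<L).\tag{7}$$
For $j<L-1$ this follows from Lemma 2(i). For $j=L-1$, observe that $|Y_1|\le Nm_0$, so $EY_1^2\le Nm_0^2$. Hence
$$EY_{k^{L-1}}^2\le m_0^2+Nm_0^2/k^{L-1}\le2km_0^2,$$
and (7) follows from (2).

The design consists of $L$ blocks. Block 0 is $\mathbf U$, with $n_0=N$ rows. Put $n_1=\lceil(1+\delta)N\rceil\le(1+2\delta)N$. For $1\le j<L$, block $j$ consists of $n_j=2^{j-1}n_1$ values of the $k^j$-blend, chosen by Lemma 3. If $k_0$ is large, the loss in that lemma is at most $\eta m_0$. The total number of runs satisfies $n\le2^{L-1}n_1\le2^LN$, and
$$M(\mathbf X)\succeq(N/n)M(\mathbf U)\succeq\lambda M^*.$$

A set $S$ with $|S|\le aN$ contains at most the fraction $a$ of each block. By (7), the left side of (1) is at least
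$$\sum_{j=0}^{L-1}n_j(m_j-2m_{j+1})-3\eta nm_0.$$
For $L=1$ the sum equals $Nm_0$. For $L\ge2$ it telescopes, because $n_j=2n_{j-1}$ for $j\ge2$, and equals
$$Nm_0-(2N-n_1)m_1\ge\delta Nm_0.$$
Since $3\eta n<\delta N$, inequality (1) holds. Therefore $\alpha(\mathbf X)>aN/n\ge cp^{-1/L}$.

(ii) We may assume that $d$ is large. By Lemma 5 we can fix $B$ so that every design of efficiency at least $\lambda$ has $\sigma\ge(\lambda+2^{-L})/2$. Put $a=\alpha(\mathbf X)-1/n$ and $k=\lceil d^{1/L}\rceil$, so that $Q\le2^LB$. If $a>0$, Proposition 1 gives
$$\tfrac12(\lambda-2^{-L})\le2^{L+1}B(2ak)^{-1/2}.$$
Hence $a=O(1/k)$. Since $1/n\le1/p$, the assertion follows. □

*Example* 1 (*continued*). In a mixture experiment, every design with efficiency at least $0.51$ has breakdown point $O(1/p)$, like the vertex design. At efficiency $0.49$ there is a design with $O(p)$ runs that withstands order $\sqrt p$ arbitrary outliers. At efficiency $0.24$ there is one that withstands order $p^{2/3}$. For designs with $O(p)$ runs, both orders are best possible. □

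### 2.5. Slowly vanishing efficiency.

When $L$ is large, the first blocks of the preceding design are so small that they can be contaminated entirely. We avoid this by putting all the scales into every run.

**PROPOSITION 2.** *For each $\delta>0$ there is $c>0$ such that, for every convex body $K$ and every integer $L\ge1$, some design in $K$ satisfies*
$$M(\mathbf X)\succeq c(2+\delta)^{-L}M^*,\qquad\alpha(\mathbf X)\ge cp^{-1/L}.$$
*Its number of runs is polynomial in $p(2+\delta)^L$.*

*Proof.* Take $\mathbf U$ with $N=O(p)$ and $M(\mathbf U)\succeq M^*/2$. Let $k=\lceil N^{1/L}\rceil$ and $\gamma=2+\delta$. Put $\pi_j=\pi_0\gamma^j$ for $0\le j\le L$, with $\sum\pi_j=1$. Then $\pi_0\ge\gamma^{-L-1}$. Let $\mathbf x$ be the combination of independent $k^j$-blends with coefficients $\pi_j$. It is a blend, and
$$Y=\mathbf x\xi=\sum_{j=0}^L\pi_jY_{k^j},\qquad\widetilde Y=\sum_{j=0}^L\pi_j\widetilde Y_{k^j}.$$
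The terms of $\widetilde Y$ are independent and centered. By Jensen's inequality, every subsum has norm at most $\|\widetilde Y\|_1$.

Let $V=\sum_{j<L}\pi_j\widetilde Y_{k^j}$. The average of $k$ independent copies of $V$ has the law of $\gamma^{-1}\sum_{j\ge1}\pi_j\widetilde Y_{k^j}$. Apply Lemma 2(i) to $V$, and apply (2) and Lemma 2(iii) to the remaining term $\pi_L\widetilde Y_{k^L}$. This gives
$$T_{2a}(\widetilde Y)\le(\gamma^{-1}+2ak+3\sqrt{2a})\|\widetilde Y\|_1.$$
Since $\|\widetilde Y\|_1\le2\|Y\|_1$, Lemma 2(ii) yields
$$T_a(Y)\le(\gamma^{-1}+2ak+3\sqrt{2a}+a)\|Y\|_1.$$
As $\gamma>2$, there is $\eta>0$, depending only on $\delta$, such that $D_a(Y)\ge\eta\|Y\|_1$ for $a=\eta/k$.

Let $b=EY=EY_1$. Then $|b|\le\|Y\|_1$ and
$$\pi_0\|Y_1-b\|_1\le\pi_0\|\widetilde Y_1\|_1\le\|\widetilde Y\|_1\le2\|Y\|_1.$$
Hence $m(\xi)\le3\|Y\|_1/\pi_0$. Apply Lemma 4 with $\kappa=\eta\pi_0/3$. □

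**THEOREM 2.** *Let $\lambda=\lambda_d\to0$ and $\log(1/\lambda)=o(\log p)$ as $d\to\infty$. For every sequence of convex bodies $K_d\subset\mathbb R^d$,*
$$\log_2\frac1{A(K_d,\lambda)}\cdot\log_2\frac1\lambda\le(1+o(1))\log_2p.$$
*If $\Delta_d\subseteq K_d\subseteq O_d$, the left side equals $(1+o(1))\log_2p$.*

*Proof.* Put $\ell=\log_2(1/\lambda)$ and fix $\delta>0$. Take $L=\lfloor\ell/\log_2(2+2\delta)\rfloor$ in Proposition 2. Since $L\to\infty$, the efficiency eventually exceeds $\lambda$. Hence $\log_2(1/A)\le(\log_2p)/L+O(1)$. Multiply by $\ell=o(\log p)$, let $d\to\infty$, and then let $\delta\to0$.

For the converse, fix $B$ with $B/(B-1)\le1+\delta$. Put $L=\lceil(1+2\delta)\ell\rceil$ and $k=\lceil d^{1/L}\rceil$. Both $L$ and $d^{1/L}$ tend to infinity, so $Q^{1/L}\to1$. Consider a design of efficiency at least $\lambda$ with $a=\alpha(\mathbf X)-1/n>0$. Lemma 5 and the second bound of Proposition 1 give
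$$\tfrac12+(2ak)^{-1/2}\ge2^{-(1+\delta)/(1+2\delta)}-o(1).$$
The limit on the right exceeds $\frac12$, so $ak=O(1)$. Thus $A=O(p^{-1/L})$, and we again let $\delta\to0$. □

## 3. Designs with a constant breakdown point.

Proposition 2, with $L$ proportional to $\log p$, shows that $A(K,p^{-\theta})$ stays bounded away from zero as $d\to\infty$, for every $\theta>0$ and all regions. We now find its limit for the cross-polytope.

### 3.1. Stable laws.

For $1<r\le2$ let $Z_r$ be symmetric $r$-stable, scaled so that $E|Z_r|=1$. We use the following standard facts [19, Chapter 1].

- A combination of independent copies with coefficients $v_l$ has the law of $(\sum|v_l|^r)^{1/r}Z_r$.
- The absolute moments of order less than $r$ are finite.
- $Z_r$ has the law of $WG$, where $G$ is standard normal and $W>0$ is independent of $G$.

Define $\rho(r)$ by $T_{\rho(r)}(Z_r)=\frac12$. Equivalently,
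$$\rho(r)=P(|Z_r|>t_r),\qquad\text{where }E|Z_r|1_{\{|Z_r|>t_r\}}=\tfrac12.$$
The law of $Z_r$ is weakly continuous in $r$ and has constant absolute mean, so $T_a(Z_r)$ is continuous in $r$. It is also continuous and strictly increasing in $a$. Hence $\rho$ is continuous. By (2),
$$\rho(r)\le\rho(2)=P\big(|G|>\sqrt{2\log2}\big)=0.239\ldots<\tfrac14.$$

Because of the intercept, we must also control translates of $Z_r$.

**LEMMA 6.** *$D_{\rho(r)}(b+Z_r)\ge0$ for every real $b$.*

*Proof.* Write $Z=Z_r=WG$ and $\rho=\rho(r)$. By symmetry we may assume $b>0$. Define $t=t(b)$ by $P(|b+Z|>t)=\rho$, and put
$$P_t=P(|Z-t|<b),\qquad P_0=P(|Z|<b),$$
$$\phi(u)=EZ1_{\{Z>u\}}=(2\pi)^{-1/2}E\big[We^{-u^2/(2W^2)}\big].$$
Then
$$T_\rho(b+Z)=bP_t+\phi(t-b)+\phi(t+b),\qquad\|b+Z\|_1=bP_0+2\phi(b).\tag{8}$$
The derivatives of these two quantities with respect to $b$ are $P_t$ and $P_0$. For the first, differentiate the minimum defining $T_\rho$ at its unique minimizer $t$.

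Let $R(b)=T_\rho(b+Z)/\|b+Z\|_1$. Then $R(0)=\frac12$, and $R'(b)$ has the sign of $P_t/P_0-R(b)$. It suffices to prove
$$P_t/P_0\le\max\{R(b),\tfrac12\},\tag{9}$$
for then $R'\le0$ wherever $R\ge\frac12$, and so $R$ never exceeds $\frac12$.

If $t\le2b$, then $P(Z>b)\le P(Z>t-b)\le\rho$. Hence $P_t\le\rho$ and $P_0\ge1-2\rho\ge2\rho$, which gives (9).

If $t>2b$, the function $h(w)=e^{-t^2/(2w^2)}\cosh(tb/w^2)$ is bounded and increasing in $w>0$. Let $f_w$ be the density of $wG$. For $0\le u\le b$ we have $f_w(t+u)+f_w(t-u)\le2h(w)f_w(u)$. Thus $P_t\le E[h(W)\chi(W)]$, where $\chi(w)=P(|wG|<b)$ is decreasing and $E\chi(W)=P_0$. On the other hand, $\omega(w)=we^{-b^2/(2w^2)}$ is increasing. Two applications of Chebyshev's covariance inequality for monotone functions give
$$\frac{P_t}{P_0}\le Eh(W)\le\frac{E[h(W)\omega(W)]}{E\omega(W)}=\frac{\phi(t-b)+\phi(t+b)}{2\phi(b)}.$$
By (8), $R(b)$ is a weighted mean of the two outer ratios. Hence $R(b)\ge P_t/P_0$, and (9) holds. □

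### 3.2. The limiting trade-off.

**THEOREM 3.** *Let $0<\theta<\frac12$ and $r=1/(1-\theta)$, and let $K_d\subset\mathbb R^d$ be convex bodies.*

(i) *If the $K_d$ are centrally symmetric, then $\liminf_{d\to\infty}A(K_d,p^{-\theta})\ge\rho(r)$. Every value below $\rho(r)$ is reached with polynomially many runs.*

(ii) *If $\Delta_d\subseteq K_d\subseteq O_d$, then $\limsup_{d\to\infty}A(K_d,p^{-\theta})\le\rho(r)$.*

*In particular,*
$$\lim_{d\to\infty}A(O_d,p^{-\theta})=\rho\Big(\frac1{1-\theta}\Big).$$

*Proof.* (i) Translating $K_d$ only reparametrizes the model, so assume $K_d=-K_d$. Fix $0<a<\rho(r)$, and choose $1<r_0<r$ with $a<\rho(r_0)$. Write $Z=Z_{r_0}$.

For $(b,\tau)\ne(0,0)$ the variable $b+\tau Z$ is almost surely nonzero. Hence $D_a(b+\tau Z)$ is strictly decreasing in $a$, and Lemma 6 shows that it is positive at our value of $a$. By compactness and homogeneity there is $\eta>0$ with
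$$D_a(b+\tau Z)\ge\eta(|b|+\tau)\qquad(b\in\mathbb R,\ \tau\ge0).\tag{10}$$

Apply Lemma 1 with $\delta=\frac12$ and add the reflections of all points. We obtain a design $\mathbf U$ with rows $(1,\pm\mathbf z^l)$, $1\le l\le N$, where $N=O(p)$ and $M(\mathbf U)\succeq M^*/4$. Let $Z^1,\dots,Z^N$ be independent copies of $Z$, and put
$$\Omega=\Big\{\sum_l|Z^l|\le2N\Big\},\qquad\mathbf x=\Big(1,\ \frac{1_\Omega}{2N}\sum_lZ^l\mathbf z^l\Big).$$
This is a blend of $\mathbf U$. Indeed, give the weight $1_\Omega|Z^l|/(2N)$ to the row $(1,\operatorname{sign}(Z^l)\mathbf z^l)$, and spread the remaining weight equally over all rows. By symmetry, all expected weights are equal.

Write $\xi=(b,\xi')$, $v_l=\mathbf z^l\xi'$, and $\tau=(\sum|v_l|^{r_0})^{1/r_0}/(2N)$. Then $\mathbf x\xi=b+\tau Z'1_\Omega$, where $Z'$ has the law of $Z$. By the law of large numbers $P(\Omega)\to1$. Hence $E|Z'|1_{\Omega^c}\to0$ uniformly in $\xi$. Since $D_a$ is 3-Lipschitz for $\|\cdot\|_1$, inequality (10) gives $D_a(\mathbf x\xi)\ge\frac\eta2(|b|+\tau)$ for large $d$. By Hölder's inequality,
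$$m(\xi)\le|b|+\frac1N\sum_l|v_l|\le2N^{1-1/r_0}(|b|+\tau).$$
Lemma 4 therefore applies with $\kappa=\frac\eta4N^{-(1-1/r_0)}$. It yields a design of polynomial size with breakdown point at least $a-o(1)$. Since $1-1/r_0<\theta$, this design satisfies $M(\mathbf X)\succeq p^{-\theta}M^*$ for large $d$.

(ii) Fix $\rho(r)<a<1$. Choose $r<r_1<r_2<2$ with $a>\rho(r_2)$, and then $B$ with
$$\theta B/(B-1)<1-1/r_1.\tag{11}$$
Now write $Z=Z_{r_2}$, and choose $0<\eta<1$ with $D_a(Z)<-3\eta$. Suppose that $d$ is large and that some design has efficiency at least $p^{-\theta}$ and $\alpha(\mathbf X)-1/n\ge a$. We construct a vector that contradicts (4).

Use the notation of section 2.3, and let $E_z$ denote the average over the rows. With independent copies $Z^j$ of $Z$, put
$$f=\sum_{j\in J}Z^jz_j,\qquad W=\Big(\sum_{j\in J}|z_j|^{r_2}\Big)^{1/r_2},\qquad\mu=E_zW.$$
By (5) and Lemma 5, $\mu\ge\sigma\ge(p^{-\theta}/3)^{B/(B-1)}$.

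For a 1-Lipschitz function $g$, regard $\Phi=E_zg(f)$ as a function of the $Z^j$. By stability its mean is $Eg(WZ)$, with $W$ and $Z$ independent. Changing $Z^j$ by $u$ changes $\Phi$ by at most $|u|B/d$. Hence the martingale differences $\Phi_j$ obtained by revealing the $Z^j$ in turn satisfy $E|\Phi_j|^{r_1}\le(2\|Z\|_{r_1}B/d)^{r_1}$.

The inequality of von Bahr and Esseen [2] states that $E|\sum\Phi_j|^{r_1}\le2\sum E|\Phi_j|^{r_1}$ for martingale differences and $1\le r_1\le2$. Together with (11) it gives, uniformly in $g$ and in the design,
$$E\big|E_zg(f)-Eg(WZ)\big|=O(d^{1/r_1-1})=o(\mu).$$

Apply this to $g=|\cdot|$ and to $g=g_t$ for $t=i\eta\mu$, $1\le i\le\lceil2/(a\eta)\rceil$. The number of these functions does not depend on $d$. We can therefore fix the $Z^j$ so that all the deviations are at most $\eta\mu$.

Now $f$ is a fixed combination of the columns of $\mathbf X$, and $\|f\|_1\le2\mu$. Round the maximizer in (3) upward to one of the chosen values of $t$. This costs at most $2\eta\mu$. Hence, by (3) and (2),
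$$D_a(f)\le D_a(WZ)+3\eta\mu\le\mu\big(D_a(Z)+3\eta\big)<0.$$
This contradicts (4). Thus $A(K_d,p^{-\theta})\le a+1/p$ for large $d$. □

### 3.3. Weighted ℓ₁-regression.

Giloni, Simonoff, and Sengupta [8] improve the breakdown point by minimizing $\sum\omega_i|y_i-\mathbf x^i\beta|$ with positive weights $\omega_i$. The breakdown point is then that of the matrix with rows $\omega_i\mathbf x^i$. In the asymptotic covariance, $M(\mathbf X)$ is replaced by
$$M_1M_2^{-1}M_1,\qquad M_j=\frac1n\sum_i\omega_i^j(\mathbf x^i)^T\mathbf x^i.$$
We define the efficiency of a weighted design by this matrix. If design and weights are chosen together, the dependence on $p$ disappears.

**PROPOSITION 3.** *For every convex body $K$ and every rational $0<\delta<1$, there is a design in $K$, with two distinct weights, that has breakdown point at least $\delta^2/196$ and efficiency at least $\delta^{1/p}(1-\delta)^3$.*

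*Proof.* Take $\mathbf U$ from Lemma 1, and translate so that $M(\mathbf U)=\operatorname{diag}(1,\Sigma)$. Let copies of $\mathbf U$, with weight 1, form the fraction $1-\delta$ of the runs. Let the other runs have weight $\sqrt N$ and exactly the distribution of the $N$-blend. This is possible because all probabilities are rational. Then
$$M_1=\operatorname{diag}\big(1-\delta+\delta\sqrt N,\ (1-\delta+\delta/\sqrt N)\Sigma\big),\qquad M_2=\operatorname{diag}(1-\delta+\delta N,\ \Sigma).$$
Thus $M_1M_2^{-1}M_1\succeq\operatorname{diag}(\delta,(1-\delta)^2\Sigma)$, which gives the efficiency.

Let $V$ be the product of a random weighted row with $\xi\ne\mathbf 0$. It is distributed as $Y_1$ with probability $1-\delta$ and as $\sqrt NY_N$ with probability $\delta$. We have $\|Y_1\|_2\le\sqrt N\|Y_N\|_2$. By Lemma 2(iii), also $\|Y_N\|_2\le|EY_N|+\|\widetilde Y_N\|_2\le7\|Y_N\|_1$. Consequently,
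$$\|V\|_2\le7\sqrt N\|Y_N\|_1\le7\|V\|_1/\delta.$$
By (2), $D_a(V)>0$ whenever $a<\delta^2/196$. □

### 3.4. Related work.

Condition (1) goes back to He, Jurečková, Koenker, and Portnoy [9]. The exact formula for $\alpha(\mathbf X)$ is in [14] and [7]. Ellis and Morgenthaler [6] and Mizera and Müller [15] study how the design influences this breakdown point. Müller [16] treats robustness and efficiency together in planned experiments and discusses the conflict between them.

For Gaussian designs with enough runs, the threshold $\rho(2)=0.239\ldots$ is due to Dwork, McSherry, and Talwar [5]; see also Karmalkar and Price [12]. These results impose no efficiency requirement relative to a design region. Their constant is the limit of the curve in Theorem 3 as $\theta\to\frac12$. We know of no earlier matching bounds for $A(K,\lambda)$ in growing dimension.

Several of our tools come from the geometry of Banach spaces. Rosenthal [18] and Aldous [1] connect uniform integrability in subspaces of $L_1$ with the spaces $\ell_r$ and with stable laws. That theory already suggests a qualitative conflict on the cross-polytope. Proposition 1 is a quantitative blocking argument in the tradition of James [10]. Stable coefficients combined with martingale concentration, as in Theorem 3(ii), were used by Johnson and Schechtman [11] and Pisier [17] to construct copies of $\ell_r$. Lemma 2(i) resembles the collision counting for expander matrices in [4]. The contributions here are the blended designs, the thresholds $2^{-L}$ with their exponents, and the identification of the limiting curve for regression with an intercept.

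## 4. Conclusion.

For first-order models on the least favorable convex regions, we have found the best breakdown point of ℓ₁-regression up to constant factors at every fixed efficiency that is not a power of $\frac12$. We have found it on the logarithmic scale when the efficiency vanishes slowly. For the cross-polytope we have found its exact limit at efficiency $p^{-\theta}$, $0<\theta<\frac12$. The designs of Theorems 1–3 have linear or polynomial size and are obtained by sampling. Any particular one can be assessed by the mixed-integer programs of [7].

Three questions remain open: the order of $A(\Delta_d,\lambda)$ at the jumps $\lambda=2^{-L}$, $L\ge1$; the sharp constants in Theorem 1; and the limit in Theorem 3 for the simplex, where we have the upper bound $\rho(r)$ and only a positive lower bound.
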